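# Directed Ramsey Colorings off the Diagonal: Constructions and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakaravarthy, Pandit, Roy, Awasthi and Mohania introduced tabular partitions, and the equivalent directed Ramsey colorings, to analyze greedy decision trees. The condition defining these colorings refers to the coloring twice, once at each end of an edge. We ask how many vertices are possible when the two ends have separate palettes, of sizes $a$ and $b$. Schur's argument gives the upper bound $1+b+\dots+b^a$. We show that it has the correct exponent off the diagonal: the answer is $b^{(1+o(1))a}$ whenever $b/a\to\infty$. For $b=a\log a$, the recent superexponential lower bound on triangle Ramsey numbers yields only $b^{(1/3-o(1))a}$. As a consequence, we determine, including the leading constant, how few sets a tabular partition of given compactness must spend on the values above each value. We also show that the underlying bound on end-homogeneous sequences has the correct exponent for all $a$, as $b\to\infty$.

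**Keywords:** Tabular partition, Ramsey theory, Hat guessing, Decision tree

## 1. INTRODUCTION

Suppose that each of the numbers $1,\dots,n$ sorts the others into a few sets. We require that, for any two numbers $x$ and $y$, the set in which $x$ places $y$ be disjoint from the set in which $y$ places $x$. Chakaravarthy et al. [6] met this structure while analyzing decision trees with multi-valued attributes, and named it a *tabular partition*. They showed that it is equivalent to a *directed Ramsey coloring*: a coloring $\tau$ of the ordered pairs such that $\tau(x,y)=\tau(x,z)$ implies $\tau(y,x)\ne\tau(y,z)$, for distinct $x,y,z$.

The number of vertices in such a coloring is bounded by an argument that goes back to Schur [14]. In that argument, the colors at one end of an edge control how much is lost in a step, and the colors at the other end control the number of steps. It is natural to budget the two separately and ask whether the argument is tight.

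**Off-Diagonal Directed Ramsey Numbers - Problem Statement.** An *$(a,b)$-coloring* of a set $V$ consists of two colorings of the ordered pairs of distinct elements of $V$: a coloring $\sigma$ with at most $a$ colors and a coloring $\tau$ with at most $b$ colors. For all distinct $x,y,z$ they must satisfy
$$\sigma(x,y)=\sigma(x,z)\ \Longrightarrow\ \tau(y,x)\neq\tau(y,z).$$
The problem is to determine $D(a,b)$, the largest size of a set having an $(a,b)$-coloring. Exchanging $x$ and $y$ shows that $D(a,b)=D(b,a)$. Two special cases are familiar:

- If $\sigma=\tau$, we get the directed Ramsey colorings of [6].
- If this common coloring is also symmetric, we get the edge colorings without monochromatic triangles.

For an example, let $V$ consist of the $a$-subsets of $\{1,\dots,a+b\}$. For each pair $(x,y)$, pick an element of $x\setminus y$. Let $\sigma(x,y)$ be its rank in $x$, and let $\tau(y,x)$ be its rank in the complement of $y$. A violating $z$ would have to both omit and contain this element. Hence $D(a,b)\ge\binom{a+b}{a}$, the bound in Bollobás's set-pair theorem [4].

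**Previous results.** Earlier work concerns the diagonal. Let $R_k$ be the $k$-color Ramsey number of the triangle, and let $\widetilde R_k$ be the least number of vertices admitting no directed Ramsey coloring with $k$ colors. Then $R_k\le\widetilde R_k\le 1+ek!$ [6]. OpenAI [12] recently proved that $R_k\ge k^{(1/3-o(1))k}$, refuting the conjecture of Erdős discussed in [6]. Steiner [15, 16] extended the method to other problems. We are not aware of earlier work on $D(a,b)$. Combined with a simple product (Theorem 3.1), the bound of [12] gives $D(a,b)\ge (b/a^{2/3+o(1)})^a$ for $b\ge 2a$.

**Our results.** We prove that for all sufficiently large $a$ and all $b\ge100a$,
$$\left(\frac{b}{a^{14a/b}\,\log^{11}a}\right)^{a}\ \le\ D(a,b)\ \le\ 1+b+\dots+b^a .$$
It follows that
$$D(a,b)=b^{(1+o(1))a}\qquad\text{whenever } b/a\to\infty,$$
however slowly the ratio grows. The table compares the bounds for $b\ge a\log a$. Its last two columns give the limit of $\log(\text{bound})/(a\log b)$.

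| Source | Bound | $b=a\log a$ | $b=a^2$ |
|---|---|---|---|
| Set pairs | $\binom{a+b}{a}$ | $0$ | $1/2$ |
| [12] with Theorem 3.1 | $(b/a^{2/3+o(1)})^a$ | $1/3$ | $2/3$ |
| Theorem 3.2 | $(b/\log^{O(1)}a)^a$ | $1$ | $1$ |
| Upper bound | $2b^a$ | $1$ | $1$ |

We do not determine the exponent on the diagonal, and we do not improve the bounds on $R_k$ or $\widetilde R_k$.

**Tabular Partitions and End-Homogeneous Sequences.** In every tabular partition of $n$, some value uses $\Omega(\log n/\log\log n)$ sets [6]. Allow each value $c$ sets, where $c=n^{o(1)}$ exceeds this order by any unbounded factor. We show that $(1+o(1))\log n/\log c$ of those sets suffice to hold all the larger values, and that this is optimal (Theorem 4.4).

The upper bound on $D(a,b)$ is obtained by finding an end-homogeneous sequence, as in the standard proof of Ramsey's theorem [9]. Every $b$-coloring on more than $2b^a$ vertices contains such a sequence of length $a+2$, while a random coloring avoids one on only about $b^{a/2}$ vertices. We avoid one on $(\Omega(b/\log^2 b))^a$ vertices, for every $a$ (Theorem 5.1).

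**Techniques and Related Work.** We take two ideas from [12]. One is to color a pair at the first level where its members differ. The other is to share colors between levels by a hat guessing strategy, which is due to Alon, Ben-Eliezer, Shangguan and Tamo [1]. The cost of this method is polynomial in the number of hat colors, and in [12] that number is the number of levels.

Our main step uses the freedom of the two ends of an edge to choose unrelated colors. One end selects its color from a Bloom filter [3] of its own coordinates, much as a vertex selects an uncovered element in Linial's color reduction [11]. This reduces the relevant number of hat colors to $a^{O(a/b)}\log a$, up to a constant factor.

Theorem 5.1 combines linear algebra with randomness, in the spirit of [5, 8], and uses the standard fact that random sets evade subspaces (see [13]). End-homogeneous sequences of fixed length appear in canonical Ramsey theory; see [2].

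Our results are combinatorial. The Ramsey factor in the approximation ratio of [6] has since been removed by other means [7, 10].

## 2. PRELIMINARIES

This section fixes notation. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The $p$-th symbol of a word $u$ is $u[p]$.

An *arc* is an ordered pair of distinct vertices. It is convenient to place both colors on the same arc, by setting
$$\mathtt{tail}(x,y)=\sigma(x,y),\qquad \mathtt{head}(x,y)=\tau(y,x).$$
A *conflict* is a triple $(x,y,z)$ of distinct vertices with
$$\mathtt{tail}(x,y)=\mathtt{tail}(x,z)\quad\text{and}\quad \mathtt{head}(x,y)=\mathtt{head}(z,y).$$
Thus an $(a,b)$-coloring is a conflict-free assignment using at most $a$ tail colors and $b$ head colors. The function $D$ is nondecreasing in both arguments. A single vertex needs no colors, so $D(a,0)=1$.

**Tabular Partitions.** A tabular partition of $n$ [6] assigns to each $x\in[n]$ a partition $P_x$ of $[n]\setminus\{x\}$. For $x\ne y$, the set of $P_x$ containing $y$ must be disjoint from the set of $P_y$ containing $x$. The *compactness* is the largest number of sets in any $P_x$. We define the *forward compactness* to be the maximum, over $x$, of the number of sets of $P_x$ that contain a value larger than $x$.

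**Chains.** Let $\tau$ be any coloring of the arcs. A *chain*, or end-homogeneous sequence, is a sequence of distinct vertices $y_1,\dots,y_k$ such that $\tau(y_i,y_j)=\tau(y_i,y_{i+1})$ whenever $i<j$. Let $E(a,b)$ be the largest number of vertices on which some $b$-coloring $\tau$ has no chain of $a+2$ vertices.

## 3. CONSTRUCTIONS AND ANALYSIS

In this section we prove the lower bound on $D(a,b)$. Section 3.1 shows how to enlarge the head palette of any given coloring at almost no loss. This reduces the problem to $b=O(a\log a)$, which is treated in Section 3.2.

### 3.1 The Black-Box Construction

Take an $(a,b)$-coloring of $V$ with tail colors in $[a]$, and an integer $M\ge1$. The new vertex set is $V\times[M]^a$. The arc from $(x,\xi)$ to $(y,\eta)$ is colored as follows.

- If $x\ne y$, the tail color is $p=\mathtt{tail}(x,y)$ and the head color is $(0,\mathtt{head}(x,y),\xi[p])$.
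- If $x=y$, the tail color is the least $p$ with $\xi[p]\ne\eta[p]$ and the head color is $(1,p,\xi[p])$.

**Theorem 3.1.** *For $a,M\ge1$ and $b\ge0$, we have $D(a,M(a+b))\ge M^aD(a,b)$. In particular, $D(a,b)\ge\lfloor b/a\rfloor^a$.*

*Proof.* The construction uses at most $a$ tail colors and $M(a+b)$ head colors. Suppose that $X=(x,\xi)$, $Y=(y,\eta)$, $Z=(z,\zeta)$ form a conflict, and let $p$ be the common tail color of $(X,Y)$ and $(X,Z)$.

The arcs $(X,Y)$ and $(Z,Y)$ have the same head color. So either $x=y=z$, or $y$ differs from both $x$ and $z$. If $x,y,z$ were distinct, they would form a conflict in $V$. Hence $x=z$.

It follows that $(Z,Y)$ has tail color $p$. Indeed, if $x\ne y$ then $\mathtt{tail}(z,y)=\mathtt{tail}(x,y)$, and if $x=y$ then the head color records $p$. Equality of the head colors now gives $\xi[p]=\zeta[p]$. But $(X,Z)$ has tail color $p$ and $x=z$, so $\xi[p]\ne\zeta[p]$, a contradiction.

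The last assertion follows by starting from a single vertex. □

### 3.2 The Main Construction

**Theorem 3.2.** *There is a constant $a_0$ such that for all $a\ge a_0$ and $b\ge100a$,*
$$D(a,b)\ge\left(\frac{b}{a^{14a/b}\log^{11}a}\right)^a .$$

Throughout this section, $a$ is sufficiently large and $\ell=\lceil\log a\rceil$. The theorem rests on the following lemma.

**Lemma 3.3.** *For every integer $\mu$ with $1\le\mu\le\ell/10$,*
$$D\big(a,\lfloor 7a\ell/\mu\rfloor\big)\ge\left(\frac{a}{4^{\mu}\ell^{9}}\right)^a .$$

We first derive the theorem, and then prove the lemma.

*Proof of Theorem 3.2.* Suppose that $b\le8a\ell$, and put $\mu=\lceil7a\ell/b\rceil$. Then $\mu\le0.07\ell+1\le\ell/10$ and $7a\ell/\mu\le b$. Also,
$$4^\mu\le4(2a)^{14a/b}\le5a^{14a/b}.$$
Since $a\ge b/(8\ell)$, Lemma 3.3 gives $D(a,b)\ge\big(b/(40\ell^{10}a^{14a/b})\big)^a$.

Suppose that $b>8a\ell$. Apply Lemma 3.3 with $\mu=1$, and then Theorem 3.1 with $M=\lfloor b/(8a\ell)\rfloor\ge b/(16a\ell)$. This gives $D(a,b)\ge\big(b/(64\ell^{10})\big)^a$.

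In both cases the theorem follows from $64\ell^{10}\le\log^{11}a$. □

#### 3.2.1 Outline and Parameters

Consider the coloring of $[M]^a$ given by Theorem 3.1. Its tail color is a position where two words differ, and its head color consists of that position and a symbol. Naming the position wastes a factor of $a$ in the head palette.

We arrange the positions in $L$ rows and $t$ columns, and let the head color name only the column. This creates conflicts between arcs colored at different rows. To prevent them, we allow an arc to use a head color only if its tail guesses a certain label of its head. With $h$ possible labels, the guessing needs about $h^2$ columns, so $h$ must be small.

To achieve this, we group the rows into $\mu$ blocks. The head chooses, among $g$ hashed copies of its color, one that it does not itself generate in the current block. A label will then consist of this choice and one bit per block. Arcs on which every guess fails are colored from separate palettes, with the roles of head and tail exchanged.

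The parameters are
$$g=3\ell,\qquad h=g2^\mu,\qquad m=h\ell,\qquad s=25m^2\ell^2,\qquad t=s\ell=225\cdot4^\mu\ell^7,$$
$$r=\left\lfloor\frac{(1-1/\ell)a}{\mu t}\right\rfloor,\qquad L=\mu r,\qquad q=2r,\qquad q'=\left\lfloor\frac{a}{2t\ell}\right\rfloor .$$
Since $4^\mu\le(2a)^{1/5}$, we have $t\ell^2\le a^{1/4}$ for large $a$, uniformly in $\mu$. Consequently,
$$\Big(1-\frac2\ell\Big)a\le Lt\le\Big(1-\frac1\ell\Big)a,\qquad 4\le\frac a{\mu t}\le q\le\frac{2a}{\mu t}\le a,\tag{1}$$
$$q'\ge \frac{a}{4t\ell}\ge\sqrt a,\qquad \frac{L}{q'}\le4\ell.\tag{2}$$

#### 3.2.2 The Vertices

Let $\mathcal C\subseteq\mathbb Z_q^t$ be a maximal set of words any two of which differ in at least $s$ positions. A Hamming ball of radius $s$ has at most $2^tq^s\le4^t$ words, because $q\le 2^\ell$ and $t=s\ell$. By maximality,
$$|\mathcal C|\ge(q/4)^t.\tag{3}$$

By (1) and (2), there is an injection $\mathbb Z_q\to\mathbb Z_{q'}^2$. Fix one. Applying it to each symbol turns $u\in\mathcal C$ into a word $u'\in\mathbb Z_{q'}^{2t}$. For distinct $u,w\in\mathcal C$, the words $u'$ and $w'$ differ in at least $s\ge m$ positions.

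An *array* is a sequence $x=(x_1,\dots,x_L)\in\mathcal C^L$, and $x_i$ is its $i$-th *row*. Divide $[L]$ into $\mu$ *blocks* of size $r$, numbered by $[\mu]$. We use *shifts* $\theta_{i,j}\in\mathbb Z_q$ and $\eta_i\in\mathbb Z_{q'}$, for $i\in[L]$ and $j\in[g]$, which are chosen below.

A *cell* is an element of $[t]\times[g]\times\mathbb Z_q$. Row $i$ of $x$ *marks* the cells
$$(p,\ j,\ x_i[p]+\theta_{i,j}),\qquad p\in[t],\ j\in[g].$$
For a cell $c$, let $\Lambda(x,c)\subseteq[\mu]$ be the set of blocks in which some row of $x$ marks $c$.

A *slot* is an element of $[2t]\times\mathbb Z_{q'}$. Row $i$ of $x$ marks the slots
$$(d,\ x_i'[d]+\eta_i),\qquad d\in[2t].$$
For a slot $c'$, let $K(x,c')\subseteq[L]$ be the set of indices of the rows of $x$ that mark $c'$.

**Definition 3.4.** *An array $x$ is* good *if both of the following hold.*

- *(G1) For all $i\in[L]$, $p\in[t]$ and $v\in\mathbb Z_q\setminus\{x_i[p]\}$, there is $j\in[g]$ such that the block of $i$ is not in $\Lambda\big(x,(p,j,v+\theta_{i,j})\big)$.*
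- *(G2) For every slot $c'$, $|K(x,c')|\le24\ell$.*

The next lemma is proved in the Appendix.

**Lemma 3.5.** *The shifts can be chosen so that at least half of the arrays are good.*

Fix such shifts. The vertex set $V$ is the set of good arrays.

#### 3.2.3 The Coloring

We need the hat guessing strategy of [1], with different sets of hat colors on the two sides. For completeness, the Appendix contains a proof.

**Lemma 3.6.** *Let $A$ and $B$ be nonempty finite sets, and let $m\ge|A|\ln(2|A|)$ and $s>m^2\log|B|$ be integers. There are maps $F:B^m\to A^s$ and $F':A^s\to B^m$ such that, for all $\alpha\in A^s$ and $\beta\in B^m$, either $\alpha_k=F(\beta)_k$ for some $k\in[s]$, or $\beta_k=F'(\alpha)_k$ for some $k\in[m]$.*

Let $A$ be the set of pairs $(j,\Lambda)$ with $j\in[g]$ and $\Lambda\subseteq[\mu]$. Let $B$ be the family of subsets of $[L]$ of size at most $24\ell$. Then $|A|=h\le a/2$ and $\log|B|\le24\ell\log(L+1)\le24\ell^2$. So our $m$ and $s$ satisfy the hypotheses of Lemma 3.6. Fix the maps $F$ and $F'$.

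Consider an arc $(x,y)$ of $V$. Let $i$ be the first row in which $x$ and $y$ differ; we say that the arc is *colored at row $i$*. Put $u=x_i$ and $w=y_i$.

1. Let $p_1<\dots<p_s$ be the first $s$ positions where $u$ and $w$ differ. For $k\in[s]$, let $j_k$ be the least index supplied by (G1) for the array $y$ and the triple $(i,p_k,u[p_k])$. Put
$$c_k=(p_k,\ j_k,\ u[p_k]+\theta_{i,j_k}),\qquad \alpha_k=\big(j_k,\Lambda(y,c_k)\big)\in A.$$
2. Let $d_1<\dots<d_m$ be the first $m$ positions where $u'$ and $w'$ differ. For $k\in[m]$, put
$$c_k'=(d_k,\ w'[d_k]+\eta_i),\qquad\beta_k=K(x,c_k').$$
By (G2), $\beta_k\in B$.
3. If $\alpha_k=F(\beta)_k$ for some $k$, take the least such $k$. Call the arc *primary*, and set
$$\mathtt{tail}(x,y)=(i,p_k),\qquad\mathtt{head}(x,y)=c_k.$$
4. Otherwise take the least $k$ with $\beta_k=F'(\alpha)_k$, which exists by Lemma 3.6. Call the arc *secondary*, and set
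$$\mathtt{tail}(x,y)=c_k',\qquad\mathtt{head}(x,y)=(i,d_k).$$

Colors of primary arcs are regarded as different from colors of secondary arcs.

#### 3.2.4 Analysis

The following observation is immediate from Steps 1 and 2. It says that each guess depends on the opposite end of the arc only through one row.

**Proposition 3.7.** *The vector $\beta$ and the positions $p_1,\dots,p_s$ are determined by $(x,i,y_i)$. The vector $\alpha$ and the positions $d_1,\dots,d_m$ are determined by $(y,i,x_i)$.*

Next we show that the labels separate the two ends of an arc.

**Lemma 3.8.** *If $(x,y)$ is primary with head color $c$, then $\Lambda(x,c)\ne\Lambda(y,c)$. If $(x,y)$ is secondary with tail color $c'$, then $K(x,c')\ne K(y,c')$.*

*Proof.* Let the arc be colored at row $i$. In the primary case, row $i$ of $x$ marks $c$, so the block of $i$ belongs to $\Lambda(x,c)$. By the choice of $j_k$, it does not belong to $\Lambda(y,c)$. In the secondary case, row $i$ of $y$ marks $c'$. Row $i$ of $x$ does not, since $u'[d_k]\ne w'[d_k]$. □

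**Lemma 3.9.** *The coloring has no conflict.*

*Proof.* Suppose that $(x,y,z)$ is a conflict. The arc $(x,y)$ shares a color with each of $(x,z)$ and $(z,y)$. So the three arcs are all primary or all secondary.

*Case 1: the arcs are primary.* Let $(i,p)$ be the tail color of $(x,y)$ and $(x,z)$. The three arrays agree before row $i$, and $z_i[p]\ne x_i[p]$. The common head color of $(x,y)$ and $(z,y)$ has the form $c=(p,j,x_i[p]+\theta_{i,j})$.

If $y_i\ne z_i$, then $(z,y)$ is colored at row $i$. Its head color begins with $(p,j)$, so it equals $(p,j,z_i[p]+\theta_{i,j})$. This differs from $c$, a contradiction.

If $y_i=z_i$, then by Proposition 3.7 the arcs $(x,y)$ and $(x,z)$ have the same $\beta$ and the same $p_1,\dots,p_s$. Both use the index $k$ with $p_k=p$, so both have $\alpha_k=F(\beta)_k$. Comparing first components of $\alpha_k$ shows that they use the same $j$, and hence the same cell $c$. Comparing second components gives $\Lambda(y,c)=\Lambda(z,c)$. This contradicts Lemma 3.8 for the arc $(z,y)$.

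*Case 2: the arcs are secondary.* Let $(i,d)$ be the head color of $(x,y)$ and $(z,y)$. The three arrays agree before row $i$, and $z_i'[d]\ne y_i'[d]$. Both of these arcs have tail color $c'=(d,y_i'[d]+\eta_i)$, and hence so does $(x,z)$.

If $x_i\ne z_i$, then $(x,z)$ is colored at row $i$. Its tail color begins with $d$, so it equals $(d,z_i'[d]+\eta_i)$. This differs from $c'$, a contradiction.

If $x_i=z_i$, then by Proposition 3.7 the arcs $(x,y)$ and $(z,y)$ have the same $\alpha$ and the same $d_1,\dots,d_m$. Both use the index $k$ with $d_k=d$. Therefore $K(x,c')=F'(\alpha)_k=K(z,c')$. This contradicts Lemma 3.8 for the arc $(x,z)$. □

*Proof of Lemma 3.3.* By Lemma 3.9, it remains to count colors and vertices. By (1), the number of tail colors is at most
$$Lt+2tq'\le(1-1/\ell)a+a/\ell=a.$$
The number of head colors is at most
$$tgq+2Lt\le6a\ell/\mu+2a\le7a\ell/\mu .$$
By Lemma 3.5, (1), (3) and $q\le2^\ell$,
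$$|V|\ge\frac12\left(\frac q4\right)^{(1-2/\ell)a}\ge\frac12\left(\frac q{16}\right)^a\ge\left(\frac q{32}\right)^a .$$
Finally, $q/32\ge a/(7200\,\mu\,4^\mu\ell^7)\ge a/(4^\mu\ell^9)$, since $7200\mu\le720\ell\le\ell^2$. □

## 4. THE MATCHING UPPER BOUND

We now show that Theorem 3.2 has the optimal exponent, and translate the result to tabular partitions.

### 4.1 The Bound for $D(a,b)$

The following lemma is classical.

**Lemma 4.1.** *Let $\tau$ be a $b$-coloring of the arcs of a linearly ordered set with more than $1+b+\dots+b^a$ elements. Then there is a decreasing chain of $a+2$ vertices.*

*Proof.* We use induction on $a$. For $a=0$, any two vertices in decreasing order will do. For $a\ge1$, let $y_1$ be the largest vertex. The function $\tau(y_1,\cdot)$ is constant on a set of more than $1+b+\dots+b^{a-1}$ other vertices. Take a decreasing chain of $a+1$ vertices in this set and put $y_1$ in front. □

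**Proposition 4.2.** $D(a,b)\le E(a,b)\le1+b+\dots+b^a$.

*Proof.* Suppose that an $(a,b)$-coloring $(\sigma,\tau)$ has a $\tau$-chain $y_1,\dots,y_{a+1},x$. For $i<j$ we have $\tau(y_i,x)=\tau(y_i,y_j)$, and hence $\sigma(x,y_i)\ne\sigma(x,y_j)$. So $\sigma$ uses $a+1$ colors, which is impossible. This proves the first inequality. The second follows from Lemma 4.1. □

**Theorem 4.3.** *Uniformly for $a\ge1$ and $b\ge100a$,*
$$\log D(a,b)=\left(1+O\Big(\frac ab+\frac{\log\log b}{\log b}\Big)\right)a\log b .$$
*In particular, $D(a,b)=b^{(1+o(1))a}$ whenever $b/a\to\infty$.*

*Proof.* Proposition 4.2 gives $D(a,b)\le2b^a$. For $a\ge a_0$, the lower bound follows from Theorem 3.2 and $a\le b$. For $a<a_0$, Theorem 3.1 gives $D(a,b)\ge(b/(2a_0))^a$. □

### 4.2 The Bound for Tabular Partitions

Given an $(a,b)$-coloring of $[n]$, let $P_x$ divide the values above $x$ according to $\sigma(x,\cdot)$ and, separately, the values below $x$ according to $\tau(x,\cdot)$. Let $x<y$. A common element $z$ of the set of $P_x$ containing $y$ and the set of $P_y$ containing $x$ would give a conflict $(x,y,z)$. So we obtain a tabular partition with compactness at most $a+b$ and forward compactness at most $a$. In particular,
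$$\widetilde R_k-1\le D(k,k)\le\widetilde R_{2k}-1.$$

**Theorem 4.4.** *Let $c=c(n)$ be an integer with $c=\omega(\log n/\log\log n)$ and $c=n^{o(1)}$. Among the tabular partitions of $n$ with compactness at most $c$, the least forward compactness is $(1+o(1))\log n/\log c$.*

*Proof.* Fix $\epsilon>0$, and put $a=\lceil(1+\epsilon)\log n/\log c\rceil$ and $b=c-a$. Then $a=O(\log n/\log\log n)=o(c)$. By Theorem 4.3, $D(a,b)=c^{(1+o(1))a}\ge n$ for large $n$. The construction above gives compactness at most $c$ and forward compactness at most $a$. The rounding in $a$ is negligible because $c=n^{o(1)}$.

Conversely, take a tabular partition with compactness at most $c$ and forward compactness $a$. Let $\tau(y,x)$ be the index of the set of $P_y$ containing $x$. If $n>2c^a$, Lemma 4.1 gives a chain $y_1>\dots>y_{a+1}>x$. Some $y_i$ and $y_j$ with $i<j$ lie in the same set of $P_x$. By the chain property, $y_j$ also lies in the set of $P_{y_i}$ containing $x$. This violates the definition of a tabular partition. Hence $a\ge(\log n-1)/\log c$. □

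## 5. CHAINS AND THE DIAGONAL

Proposition 4.2 consists of two inequalities, and both have the correct exponent when $b/a\to\infty$. In this section we show that the second has the correct exponent for every $a$, as $b\to\infty$. Thus an improvement of the upper exponent for $D(k,k)$ would have to use more than the absence of long chains.

**Theorem 5.1.** *For all $a\ge1$ and $b\ge2$,*
$$E(a,b)\ge\left(\frac{b}{384\lceil\log b\rceil^2}\right)^a .$$

*Proof.* Let $\lambda=\lceil\log b\rceil$. We may assume that $b>384\lambda^2$, so that $\lambda\ge9$. If $a<\lambda^2$, the result follows from $E(a,b)\ge D(a,b)\ge\lfloor b/a\rfloor^a$. Assume that $a\ge\lambda^2$, and put
$$\rho=\lfloor a/\lambda^2\rfloor,\qquad k=\lambda\rho,\qquad d=a-2k,\qquad J=6\lambda^2.$$
Then $a/(2\lambda)\le k\le a/\lambda$ and $J\rho\ge3a$. Let $q$ be the power of two with $b/(2J)<q\le b/J$, and let $n=q^{d-3k}$. Since $q\le2^\lambda$,
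$$n=q^{a-5k}\ge(q/32)^a\ge\big(b/(384\lambda^2)\big)^a.$$

*Claim 1: There are vectors $v_1,\dots,v_n\in\mathbb F_q^d$, any $k$ of which span an affine subspace of dimension at least $\rho$.*

Choose the vectors independently and uniformly. If some $k$ of them fail, then $\rho$ of these have an affine span containing the other $k-\rho$. The probability that this happens anywhere is at most $n^k2^kq^{-(d-\rho)(k-\rho)}$. We have
$$(d-\rho)(k-\rho)\ge k(d-\rho-d/\lambda)\ge k(d-3k+2),$$
because $d/\lambda\le2k$ and $\rho\le k-2$. So the probability is at most $2^kq^{-2k}<1$. Fix such vectors.

*Claim 2: There are linear maps $\Phi_1,\dots,\Phi_n:\mathbb F_q^d\to\mathbb F_q^J$ such that, for any two $k$-sets $S,T\subseteq[n]$, some $\Phi_y$ with $y\in S$ is not constant on $\{v_z:z\in T\}$.*

Choose the maps independently and uniformly. By Claim 1, a given map is constant on a given set $\{v_z:z\in T\}$ with probability at most $q^{-J\rho}\le q^{-3a}$. The probability of failure is therefore at most $n^{2k}q^{-3ak}<1$. Fix such maps.

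Set $\tau(y,z)=0$ if $\Phi_y(v_z-v_y)=0$. Otherwise, let $\tau(y,z)$ consist of the index and the value of the first nonzero coordinate of $\Phi_y(v_z-v_y)$. This uses at most $1+J(q-1)\le b$ colors.

Suppose that $y_1,\dots,y_{a+1},x$ is a chain. Call $i\in[a+1]$ a *zero step* if $\tau(y_i,x)=0$. For a zero step, $\Phi_{y_i}$ is constant on the vectors of all later vertices. If there were $2k$ zero steps, the vertices of the first $k$ and those of the next $k$ would contradict Claim 2. So there are fewer than $2k$ zero steps.

For any other step $i$, let $\phi_i$ be the coordinate of $\Phi_{y_i}$ named by $\tau(y_i,x)$, and put $w_i=v_{y_i}-v_x$. Then $\phi_i(w_i)\ne0$. The chain property gives $\phi_i(w_j)=0$ for every later such step $j$. Hence the vectors $w_i$ are linearly independent, and there are at most $d$ of them.

It follows that $a+1<2k+d=a$, a contradiction. □

**Remark.** The theorem has an interpretation in entity identification. Form a table with $n$ entities and $n$ attributes, in which attribute $y$ takes the value $\tau(y,x)$ on entity $x\ne y$ and a special value on $y$. Call a decision tree *consistent* if each internal node tests the attribute of an entity that is still possible there, and testing stops once one entity remains. Two entities surviving $a$ such tests would complete a chain of $a+2$ vertices. So every consistent tree has depth at most $a$. Under the uniform distribution, every tree has cost at least $\log n/\log(b+1)$. For large $b$, therefore, *every* consistent tree for this table is within a factor $1+O(\log\log b/\log b)$ of the optimum.

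## 6. CONCLUSION AND OPEN PROBLEMS

We gave the two ends of an edge in a directed Ramsey coloring separate palettes. We proved that Schur's argument gives the correct exponent whenever one palette is much larger than the other.

The main remaining case is a bounded ratio $b/a$. Is $D(k,k)=k^{(1-o(1))k}$? A negative answer would give $R_k\le k^{(1-\epsilon)k}$ for some $\epsilon>0$ and infinitely many $k$.

For $b\ge a\log a$, our bounds on $D(a,b)^{1/a}$ differ by a power of $\log a$. Can this gap be reduced to a constant?

Finally, our construction relies on the colorings being directed. Does Theorem 4.3 remain true when $\sigma$ and $\tau$ must be symmetric? This is the off-diagonal counterpart of the question in [6] of whether directed and undirected Ramsey colorings need the same number of colors.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 3.5

Choose all the shifts independently and uniformly, and fix an array $x$.

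For (G1), fix $i$, $p$ and $v\ne x_i[p]$. For a given $j$, consider the cell $(p,j,v+\theta_{i,j})$. Row $i$ does not mark it. Another row $i'$ marks it exactly when $\theta_{i',j}-\theta_{i,j}=v-x_{i'}[p]$, which has probability $1/q$. A block has $r=q/2$ rows, so the cell is marked within the block of $i$ with probability at most $1/2$.

Different values of $j$ involve disjoint sets of shifts. Hence all $g$ values fail with probability at most $2^{-3\ell}\le a^{-3}$. By (1), there are at most $Ltq\le a^2$ triples $(i,p,v)$. So (G1) fails with probability at most $1/a$.

For (G2), fix a slot. The $L$ rows mark it independently, each with probability $1/q'$. By (2), the probability that at least $24\ell$ rows mark it is at most
$$\binom{L}{24\ell}(q')^{-24\ell}\le\left(\frac{eL}{24\ell q'}\right)^{24\ell}\le\left(\frac e6\right)^{24\ell}\le a^{-24}.$$
There are $2tq'\le a$ slots, so (G2) fails with probability at most $a^{-23}$.

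Each array is therefore good with probability at least $1/2$. The lemma follows by linearity of expectation. □

### A.2 Proof of Lemma 3.6

Choose all the entries $F(\beta)_k$ independently and uniformly from $A$. Let $T\subseteq B^m$ have exactly $m$ elements. Call a coordinate $k$ *full* for $T$ if $\{F(\beta)_k:\beta\in T\}=A$.

A given coordinate fails to be full with probability at most $|A|e^{-m/|A|}\le1/2$. So $T$ has no full coordinate with probability at most $2^{-s}$. There are at most $|B|^{m^2}<2^s$ sets $T$. Hence we can fix $F$ so that every such $T$ has a full coordinate.

Given $\alpha\in A^s$, list the vectors $\beta$ for which $F(\beta)$ differs from $\alpha$ in every coordinate, say $\beta^{(1)},\dots,\beta^{(n)}$. We have $n<m$, since in a full coordinate for $m$ of them, one would agree with $\alpha$. Set $F'(\alpha)_k=\beta^{(k)}_k$ for $k\le n$, and choose the remaining coordinates arbitrarily.

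If $\beta$ is not on the list, then $F(\beta)$ agrees with $\alpha$ in some coordinate. If $\beta=\beta^{(k)}$, then $\beta_k=F'(\alpha)_k$. □
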